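\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Vhat}{\widehat{\mathrm{Var}}}
\newcommand{\bhat}{\widehat\beta_1}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Limit Laws of the Multiple Splitting Debiased Lasso in Logistic Regression Are Dense Among Gaussian Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multiple splitting debiased lasso of Vazquez and Nan without their two stability assumptions. The setting is logistic regression with a fixed number of bounded correlated covariates, padded with independent noise to dimension $p\ge n$, where $\log p=o(\sqrt n)$. The penalty is deterministic and of the usual order, and the target covariate is selected with probability tending to one. Their other five assumptions then hold, and a single split gives valid inference. We show that the estimator and its variance estimator, on the oracle scale, converge jointly to $(Z+U,1+V)$, where $V\ge0$ and $Z$ is standard normal and independent of $(U,V)$. Up to weak closure there is no other restriction. Every such law is approached by adding finitely many standardized noise covariates whose distribution does not depend on $n$. In particular, for any splitting proportion and critical value, the limiting coverage can be arbitrarily close to zero. This requires ill-conditioned designs: the worst coverage at condition number $\kappa$ lies between two negative powers of $\kappa$. If the true limiting standard deviation is used instead, the worst coverage of the 95\% interval equals Chebyshev's bound, about 74\%.
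\end{abstract}

\section{Introduction}

Genetic association studies often need a confidence interval for one regression coefficient after adjusting for thousands of correlated covariates. Sample splitting provides one by selecting a model on part of the data and fitting it on the rest. The answer depends on the split, so it is common to average over many splits. \citet{VN} do this for generalized linear models (GLMs), selecting with the lasso and fitting with the refined debiased lasso of \citet{Xia}. They prove asymptotic normality for a single split under five standard assumptions. For the average they add two more, their Assumptions 6 and 7, which require the averaged influence function to stabilize. We ask how much of their conclusion survives without these two. Three lines of earlier work bear on the question.

The first gives sufficient conditions for normality. \citet{Fei19} assume selection consistency, \citet{Fei21} assume partial orthogonality, and \citet{Wang} introduce the stability conditions that Vazquez and Nan adapt. For general split-sample estimators, \citet{Fava25} assumes that the fitted model converges, and \citet{Fava26} treats cross-fitting under a locality condition.

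The second shows that averaging need not remove the effects of selection. \citet{BY} obtain non-normal limits for bagged thresholding rules, and \citet{KW} assess the delta method interval of \citet{Efron} after a test between two nested linear models. As in \citet{LP}, the difficulty there comes from parameters close to a selection threshold. The minimum signal condition of Vazquez and Nan is designed to exclude small coefficients of this kind.

The third constructs learning rules for which repeated splitting behaves badly. Examples include the non-normal cross-fitted statistics in Appendix F of \citet{Fava25} and the worst cases for cross-validation in \citet{NUW} and \citet{CVSE}. Those rules are built for the purpose. They leave open what can happen with the ordinary lasso in a correctly specified model with strong signals.

We keep the procedure and the true regression fixed and vary only the noise covariates. Throughout, the model is logistic, the correlated covariates are bounded and fixed in number, the penalty is deterministic, and the lasso selects the target with probability tending to one. We obtain three results.

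For the distribution theory, we find the joint limit of the estimator and its variance estimator without a stability assumption. The limiting error is the oracle error plus an independent term, as in the convolution theorem of \citet{Hajek70}.

For the converse, which is our main result, we show that this term and the excess of the variance estimator over the oracle variance can approximate any joint law, provided the excess is nonnegative. The estimator can, for example, sit a hundred standard errors above the truth while reporting the oracle standard error. Each single split still has nominal asymptotic coverage, so the failure is created by averaging. We know of no earlier description of the possible limit laws, and no earlier example in which coverage approaches zero under lasso selection.

For the role of collinearity, we show that the worst limiting coverage decays polynomially in the condition number of the information matrix. The exponents in our upper and lower bounds do not match.

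\section{Methods}

We review the estimator and then introduce the designs used in the construction.

\subsection{Notation}

We observe $n$ independent copies of $(y,x_1,\ldots,x_p)$ from a logistic regression with coefficients $\beta^0$. Index $0$ is the intercept and the target is $\beta_1^0$. The signal set $S_0=\{j\ge1:\beta^0_j\ne0\}$ lies in $\{1,\ldots,m\}$, and we call the law of $(y,x_1,\ldots,x_m)$ the \emph{core}. Regard $\beta^0$ as a vector in $\R^{m+1}$ and put
\[
x=(1,x_1,\ldots,x_m)^T,\qquad A(a)=\log(1+e^a),\qquad \Sigma=E\{A''(x^T\beta^0)xx^T\}.
\]
The condition number of the core is $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. We write $|\cdot|$ for the Euclidean norm.

For $S\subseteq\{0,\ldots,m\}$ containing $1$, let $\gamma_S$ be the column of $(\Sigma_S)^{-1}$ that belongs to covariate $1$, filled with zeros outside $S$. Put $w_S=\Sigma^{1/2}\gamma_S$, so that $|w_S|^2$ is the asymptotic variance for $\beta_1^0$ in a correct model $S$. The oracle model is $O=S_0\cup\{0,1\}$ and the oracle variance is $\sigma^2=|w_O|^2$.

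The splitting proportion $q\in(0,1)$ is a fixed rational number, and $n$ runs through values for which $n_1=qn$ is an integer. Put
\[
n_2=n-n_1,\qquad \rho=\sqrt q,\qquad \bar\rho=\sqrt{1-q},\qquad \nu=q/(1-q).
\]
The letters $G$ and $Y$ denote independent standard normal vectors, and $\|f\|_2^2=E|f(G)|^2$.

\subsection{The debiased lasso after multiple sample splitting}

A split divides the sample into $\mathcal D_1$ and $\mathcal D_2$, of sizes $n_1$ and $n_2$. For each split $b=1,\ldots,B$:
\begin{enumerate}
\item on $\mathcal D_1$, minimize the average negative log likelihood plus $\lambda\sum_{j=1}^p|\beta_j|$, and let $\widehat S$ be the support together with $\{0,1\}$;
\item on $\mathcal D_2$, fit the lasso in model $\widehat S$ with penalty $\lambda'$, take one Newton step for the unpenalized likelihood, and let $\widetilde\beta_b$ be the resulting coefficient of $x_1$.
\end{enumerate}
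The intercept is not penalized. The estimator is $\bhat=B^{-1}\sum_b\widetilde\beta_b$. Let $v_{b,i}$ indicate that observation $i$ is in $\mathcal D_2$ for split $b$, and let $\bar v_i$ be its average over $b$. The variance estimator of \citet{VN}, which follows \citet{Efron}, \citet{WHE} and \citet{Fei21}, is
\begin{equation}\label{eq:var}
\Vhat=\frac{n(n-1)}{n_1^2}\sum_{i=1}^n\Big\{\frac1B\sum_{b=1}^B(v_{b,i}-\bar v_i)(\widetilde\beta_b-\bhat)\Big\}^2-\frac{nn_2}{B^2n_1}\sum_{b=1}^B(\widetilde\beta_b-\bhat)^2 .
\end{equation}
The confidence interval is $\bhat\pm z\Vhat^{1/2}$ for a fixed $z>0$.

An average over all splits needs a rule for degenerate fits. We set $\widetilde\beta_b=0$ if it is not uniquely defined or exceeds $n$ in absolute value. Under the assumptions below this has probability $O(n^{-7})$ per split. With $B=o(n^7)$ random splits, the rule is therefore never used, with probability tending to one.

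\subsection{Sure and tied covariates}\label{s:ties}

The leading error of the lasso is $\lambda\delta$ \citep[compare][]{KF,Zou,Bach}, where
\begin{equation}\label{eq:delta}
\delta=\argmin_{d\in\R^{m+1}}\Big\{\tfrac12d^T\Sigma d+\sum_{j\in S_0}\sgn(\beta_j^0)d_j+\sum_{j\notin S_0\cup\{0\}}|d_j|\Big\}.
\end{equation}
Let $\tau=-\Sigma\delta$. The optimality conditions say that $\tau_0=0$, that $\tau_j=\sgn(\beta^0_j)$ on $S_0$, and that every other $\tau_j$ is a subgradient of $|\cdot|$ at $\delta_j$. Define the \emph{sure} and \emph{tied} sets
\[
\cI=\{0\}\cup S_0\cup\{j:\delta_j\ne0\},\qquad \cE=\{j\notin\cI:|\tau_j|=1\}.
\]
When $\cI=S_0\cup\{0\}$, a tie is a case of equality in the irrepresentable condition of \citet{ZY}. Ties are broken at the next order by
\begin{equation}\label{eq:theta}
\theta(g)=\argmin\big\{|g-\Sigma^{1/2}\theta|:\ \tau_j\theta_j\ge0\text{ on }\cE,\ \theta_j=0\text{ outside }\cI\cup\cE\big\},\qquad \phi(g)=\theta_1(g),
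\end{equation}
where $g\in\R^{m+1}$ plays the role of the standardized score.

\subsection{Extensions by noise covariates}

A \emph{base model} is a core with $m_0\ge3$ bounded covariates of mean zero and variance one, such that $\Sigma$ is positive definite, $\beta_2^0,\ldots,\beta_{m_0}^0$ are nonzero, and $1\in\cI$. The last condition is automatic if $\beta_1^0\ne0$. Section \ref{s:examples} gives a base model with $\beta_1^0=0$.

Take real numbers $a_1,\ldots,a_K$ and linearly independent vectors $u_1,\ldots,u_K\in\R^d$. Let $\omega$ be uniform on $\{-1,1\}^d$ and independent of the base model. With $\bar x=(\tau_2x_2+\tau_3x_3)/2$, define
\begin{equation}\label{eq:ext}
x_{m_0+k}=\bar x+t_k\big\{\Sigma_{00}^{-1/2}u_k^T\omega-\sigma a_k(x_1-\tau_1\bar x)\big\},\qquad k=1,\ldots,K.
\end{equation}
Here $t_k>0$ is chosen to give variance one, which is possible because $\Var(\bar x)<1$. We call the resulting core an \emph{extension} of the base model. The new covariates are bounded and standardized, and their true coefficients are zero.

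\section{Theoretical Results}

We use the following assumptions, lettered to distinguish them from those of \citet{VN}.
\begin{enumerate}
\item[A.] The core does not depend on $n$. Its covariates are bounded with mean zero, $\Sigma$ is positive definite, and $1\in\cI$.
\item[B.] The covariates $x_{m+1},\ldots,x_p$ are independent uniform signs, independent of the core. Also $p\ge n$ and $\log p=o(\sqrt n)$.
\item[C.] The penalties are deterministic and $O(\sqrt{\log p/n})$, with $\lambda\ge4\sqrt{\log p/n_1}$ and $\lambda'\ge0$.
\item[D.] Either all splits are used, or $B$ splits are drawn independently and uniformly with $B/n\to\infty$.
\end{enumerate}

Assumptions A and B imply Assumptions 1--5 of Vazquez and Nan. The design is bounded and sub-Gaussian, with eigenvalues bounded above and away from zero. The logistic loss has the required derivatives, the linear predictor is bounded, and the signals are fixed in number and size. The condition $1\in\cI$ says that the lasso selects the target with probability tending to one, and every extension satisfies Assumption A (Lemma \ref{lem:ext}). Taking $\lambda'=0$ gives refitting by maximum likelihood, so the results cover that estimator too.

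For a function $f$ in the Gaussian Sobolev space, that is, with $\|f\|_2$ and $\|\nabla f\|_2$ finite, define
\[
H_f(g,y)=\nabla f(\rho g+\bar\rho y)^T(g-\sqrt\nu\,y),
\]
\begin{equation}\label{eq:FD}
F_f(g)=EH_f(g,Y),\qquad D_f(g)=-\nu^{-1/2}E\{YH_f(g,Y)\}.
\end{equation}
The three theorems below are proved in \ref{app:1} through \ref{app:3}.

\begin{theorem}\label{thm:limit}
(Joint limit without stability.) Under Assumptions A--D,
\[
\Big(\frac{\sqrt n(\bhat-\beta_1^0)}{\sigma},\ \frac{n\Vhat}{\sigma^2}\Big)\to\Big(\frac{F_\phi(G)}{\sigma},\ \frac{|D_\phi(G)|^2}{\sigma^2}\Big)=(Z+U,\ 1+V)
\]
in distribution. Here $Z\sim N(0,1)$ is independent of $(U,V)$, and $V\ge0$, $EU=0$, $EU^2<\infty$. If $\cE$ is empty, then $(\bhat-\beta_1^0)/\Vhat^{1/2}\to N(0,1)$.

The same limit holds if the core varies with $n$, provided that $m$, $\beta^0$ and the bound on the covariates are fixed and the information matrix is $\Sigma+o(1/\sqrt{\log p})$.
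\end{theorem}

We call the law of $(Z+U,1+V)$ the \emph{limit law} of the core. By the last statement, ties need not be exact, and the tolerance shrinks only logarithmically in $p$.

\begin{theorem}\label{thm:dense}
(Density of the limit laws.) Fix $q$ and a base model. Let $(U^*,V^*)$ be any random pair with $V^*\ge0$, independent of $Z\sim N(0,1)$.
\begin{enumerate}
\item[(i)] There is a sequence of extensions whose limit laws converge weakly to the law of $(Z+U^*,1+V^*)$. The laws of this form are exactly the weak closure of the limit laws of cores satisfying Assumption A.
\item[(ii)] If $EU^*=0$ and $E(U^*)^2<\infty$, there is a sequence of extensions along which $Z+U$ converges to $Z+U^*$ in distribution, and the variances converge as well.
\end{enumerate}
\end{theorem}

Each extension is one fixed distribution. It does not depend on $n$, $p$, $B$ or the penalties.

\begin{corollary}\label{cor}
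Fix $q$ and a base model, and suppose Assumptions B--D hold.
\begin{enumerate}
\item[(i)] For every $z>0$ and $\varepsilon\in(0,1)$ there is an extension such that, for all large $n$,
\[
P\Big(\bhat-z\Vhat^{1/2}>\beta_1^0,\ \ |n\Vhat/\sigma^2-1|<\varepsilon\Big)>1-\varepsilon .
\]
\item[(ii)] Let $s^2=\sigma^2E(Z+U)^2$ be the variance of the limit distribution of $\sqrt n(\bhat-\beta^0_1)$. For $z>1$, the infimum over extensions of the limiting coverage of $\bhat\pm zs/\sqrt n$ is $1-z^{-2}$.
\end{enumerate}
\end{corollary}

A standard normal limit under any positive normalization, random or not, would force $P(\bhat>\beta_1^0)\to1/2$. Part (i) therefore shows that Assumptions 6 and 7 cannot both be dropped from Theorem 3 of \citet{VN}, however the normalization is changed. It also shows that no fixed inflation of the standard error repairs the interval.

\begin{theorem}\label{thm:kappa}
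(Coverage and the condition number.) Fix $q$ and $z>0$, and suppose Assumptions B--D hold.
\begin{enumerate}
\item[(i)] There is $c=c(q,z)>0$ such that every core satisfying Assumption A with condition number at most $\kappa$ gives $\bhat\pm z\Vhat^{1/2}$ a limiting coverage of at least $c\kappa^{-3}$.
\item[(ii)] There is $\gamma=\gamma(q)>0$ such that every base model has, for all sufficiently large $\kappa$, an extension with condition number at most $\kappa$ and limiting coverage at most $\kappa^{-\gamma}$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{s:examples}

\paragraph{One noise covariate.} Take $d=K=1$, $u_1=1$ and $a_1=a\ne0$ in \eqref{eq:ext}. Lemma \ref{lem:ext} gives $U=F_\psi(G)$ with $\psi(g)=a\max(g,0)$. Writing $\Phi$ for the standard normal distribution function,
\[
U=a\big\{G\,\Phi(\sqrt\nu\,G)-\sqrt\nu\,\Phi'(\sqrt\nu\,G)\big\}.
\]
This variable is nonconstant and bounded on one side. By Cram\'er's decomposition theorem, $Z+U$ is not normal. Normality thus fails already for a core with four covariates.

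\paragraph{A null target.} Let $x_2,x_3,\omega_0$ be independent uniform signs, let $x_1=(2x_2+2x_3+\omega_0)/3$, and let $\beta^0=(0,0,1,1)^T$. The row of $\Sigma^{-1}$ belonging to $x_1$ is $\sigma^2(0,1,-2/3,-2/3)$. Hence $\delta=-\Sigma^{-1}(0,1,1,1)^T$ has $\delta_1=\sigma^2/3>0$ and solves \eqref{eq:delta}, so this is a base model. By Corollary \ref{cor}, adding noise covariates can make the test of the true hypothesis $\beta_1^0=0$ reject with probability arbitrarily close to one.

\paragraph{Equal halves.} Let $q=1/2$ and $f(g)=ag^2$ on $\R$. Formula \eqref{eq:oned} gives $F_f(g)=\sqrt2a(g^2-1)$ and $D_f=0$. Lemmas \ref{lem:hermite}--\ref{lem:table} then give extensions with limit laws arbitrarily close to that of $(Z+\sqrt2a(G^2-1),1)$. The variance estimator does not register this chi-squared error, whatever its size.

\medskip
These results concern the asymptotic worst case. The extensions in Theorems \ref{thm:dense} and \ref{thm:kappa} contain very many covariates, and we have not tried to minimize their number. They do not conflict with the good coverage in the simulations of Vazquez and Nan. We do not treat cross-validated penalties or cores of growing dimension.

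\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Theorem 1: The joint limit}\label{app:1}

Lemma \ref{lem:split} expands one split in mean square, Lemma \ref{lem:avg} averages the leading term, and Lemma \ref{lem:hermite} diagonalizes the transforms \eqref{eq:FD}. We allow the information matrix to be $\Sigma_n=\Sigma+o(1/\sqrt{\log p})$ throughout.

We first record some properties of \eqref{eq:theta}. The map $\theta$ is Lipschitz, since $\Sigma^{1/2}\theta(g)$ is the projection of $g$ onto a convex cone. Let
\[
S(g)=\cI\cup\{j:\theta_j(g)\ne0\},\qquad e(g)=\Sigma^{1/2}g-\Sigma\theta(g).
\]
The optimality conditions are
\begin{equation}\label{eq:kkt}
e_j(g)=0\ \text{ on }S(g),\qquad \tau_je_j(g)\le0\ \text{ on }\cE\setminus S(g).
\end{equation}
If $S(g)=S$, then $\theta_S(g)=(\Sigma_S)^{-1}(\Sigma^{1/2}g)_S$, and so $\phi(g)=w_S^Tg$. For fixed $S$ and $j\notin S$, the resulting formula for $e_j$ is a nonzero linear function of $g$, because $\Sigma$ is nonsingular. Off the finitely many hyperplanes where one of these functions vanishes, the inequalities in \eqref{eq:kkt} are strict. There $S(\cdot)$ is locally constant and
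\begin{equation}\label{eq:grad}
\nabla\phi(g)=w_{S(g)}.
\end{equation}
We use \eqref{eq:grad} as the definition of $\nabla\phi$ at every $g$. The identity between the derivative of the lasso and the refit on its support is familiar from work on degrees of freedom \citep{TT}.

Let $\xi_i$ be the value of $\Sigma^{-1/2}\{y-A'(x^T\beta^0)\}x$ for observation $i$. These vectors are bounded and centered, with covariance tending to $\Id$. For a split with estimate $\widetilde\beta$, put
\[
\Xi_k=n_k^{-1/2}\sum_{i\in\mathcal D_k}\xi_i,\qquad T=\sqrt n(\widetilde\beta-\beta_1^0),\qquad T^\circ=\bar\rho^{-1}\nabla\phi(\Xi_1)^T\Xi_2 .
\]

\begin{lemma}\label{lem:split}
For a fixed split, $E(T-T^\circ)^2\to0$.
\end{lemma}

\begin{proof}
\emph{Local expansion.} Let $r_n=\sqrt{\log p/n}$. Assumption B gives $r_n=o(1/\sqrt{\log p})$. Let $\ell_k$ be the average loss on $\mathcal D_k$ as a function of the core coefficients. By Hoeffding's inequality there is a constant $C_0$ such that
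\begin{equation}\label{eq:good}
|\nabla\ell_k(\beta^0)|\le C_0r_n,\qquad \|\nabla^2\ell_k(\beta^0)-\Sigma_n\|\le C_0r_n,\qquad k=1,2,
\end{equation}
with probability $1-O(n^{-7})$. We work on this event, on which the following estimates are uniform.

The Hessians have a bounded Lipschitz constant, so they dominate $\Sigma/2$ on a fixed ball around $\beta^0$. The penalty terms have Lipschitz constant $O(r_n)$. Consider the lasso objective in a model $S$ with $O\subseteq S\subseteq\{0,\ldots,m\}$. For a large constant $C$, it is larger on the sphere of radius $Cr_n$ around $\beta^0$ than at $\beta^0$. By convexity it has a unique minimizer, which lies inside that sphere. For $|\Delta|\le Cr_n$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
\nabla^2\ell_k(\beta^0+\Delta)&=\Sigma+o(1/\sqrt{\log p}),\\
\nabla\ell_k(\beta^0+\Delta)&=\Sigma\Delta-n_k^{-1/2}\Sigma^{1/2}\Xi_k+o(n^{-1/2}).
\end{aligned}
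\end{equation}
Substituting these into the Newton step shows that, whenever $O\subseteq\widehat S\subseteq\{0,\ldots,m\}$,
\begin{equation}\label{eq:newton}
T=\bar\rho^{-1}w_{\widehat S}^T\,\Xi_2+o(1).
\end{equation}

\emph{Covariates outside the core.} Fit the lasso on $\mathcal D_1$ using only the core. Its residuals lie in $[-1,1]$ and are independent of $x_{m+1},\ldots,x_p$. The probability that one of these covariates has a score of absolute value at least $\lambda$ is thus at most $2p\exp(-n_1\lambda^2/2)\le2p^{-7}$. Otherwise their optimality inequalities are strict, and the core solution is the unique solution of the full problem. Call the intersection of this event with \eqref{eq:good} the good event. On it, $O\subseteq\widehat S\subseteq\{0,\ldots,m\}$ for large $n$, and the rule for degenerate fits is not used.

\emph{Selection within the core.} Write the core solution as $\beta^0+\Delta$. By \eqref{eq:taylor}, there is $\Xi'=\Xi_1+o(1)$ such that $\Delta$ satisfies the optimality conditions of the strictly convex problem
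\[
\min_\Delta\ \tfrac12\Delta^T\Sigma\Delta-n_1^{-1/2}\Delta^T\Sigma^{1/2}\Xi'+\lambda\sum_{j=1}^m|\beta_j^0+\Delta_j| .
\]
Fix $R$ and suppose $|\Xi'|\le R$. We claim that for large $n$ the solution is $\Delta=\lambda\delta+n_1^{-1/2}\theta(\Xi')$. At that point the negative gradient of the smooth part is $\lambda\tau+n_1^{-1/2}e(\Xi')$. Recall that $\lambda\to0$ and $\lambda\sqrt n\to\infty$.
\begin{itemize}
\item For $j\in S(\Xi')$, its $j$th entry is $\lambda\tau_j$ by \eqref{eq:kkt}, and $\beta^0_j+\Delta_j$ has sign $\tau_j$ if $j\ne0$.
\item For $j\notin S(\Xi')$, we have $\beta^0_j+\Delta_j=0$ and the $j$th entry lies in $[-\lambda,\lambda]$. This follows from \eqref{eq:kkt} if $j\in\cE$, and from $|\tau_j|<1$ otherwise.
\end{itemize}
This proves the claim, so $\widehat S=S(\Xi')$. Now $\Xi_1\to N(0,\Id)$, and $S(\cdot)$ is locally constant on an open set of full measure. Since $R$ is arbitrary, $P\{\widehat S=S(\Xi_1)\}\to1$.

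\emph{Mean square.} On the good event, \eqref{eq:grad} and \eqref{eq:newton} give
\[
|T-T^\circ|\le o(1)+C|\Xi_2|\,\mathbf 1\{\widehat S\ne S(\Xi_1)\}.
\]
This tends to zero in mean square because $E|\Xi_2|^4$ is bounded. The complement of the good event has probability $O(n^{-7})$, and on it $|T-T^\circ|\le Cn^{3/2}$.
\end{proof}

Since $\widehat S$ is independent of $\Xi_2$, equations \eqref{eq:taylor} and \eqref{eq:newton} also confirm that the studentized single split estimator tends to $N(0,1)$.

Let $E_*$ denote the average over a uniform split with the data held fixed. Put $\epsilon_i=(1-q-v_i)/(\rho\bar\rho)$, where $v_i$ indicates $i\in\mathcal D_2$. Under $E_*$ these variables have mean zero, variance one and covariances $-1/(n-1)$. Their covariance matrix has norm $n/(n-1)$, so every function $R$ of the split satisfies
\begin{equation}\label{eq:bessel}
\sum_{i=1}^n(E_*\epsilon_iR)^2\le\frac n{n-1}E_*R^2 .
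\end{equation}
Let $G_n=n^{-1/2}\sum_i\xi_i$ and $Y_n=n^{-1/2}\sum_i\epsilon_i\xi_i$. Then $\Xi_1=\rho G_n+\bar\rho Y_n$ and $\Xi_2=\bar\rho G_n-\rho Y_n$, so $T^\circ=H_\phi(G_n,Y_n)$.

\begin{lemma}\label{lem:avg}
Let $(\xi_i)$ be a deterministic, uniformly bounded triangular array with $G_n\to g$ and $n^{-1}\sum_i\xi_i\xi_i^T\to\Id$. Then
\[
E_*T^\circ\to F_\phi(g),\qquad \sum_{i=1}^n(E_*\epsilon_iT^\circ)^2\to\nu|D_\phi(g)|^2 .
\]
\end{lemma}

\begin{proof}
The central limit theorem for sampling without replacement \citep{Hajek60} gives $Y_n\to N(0,\Id)$. The tails of $Y_n$ are uniformly sub-Gaussian \citep{Hoeffding}. The function $H_\phi$ has linear growth and is continuous at $(g,y)$ for almost every $y$. This proves the first limit. It also shows that, for smooth compactly supported $h$,
\[
E_*\{T^\circ-h(Y_n)\}^2\to E\{H_\phi(g,Y)-h(Y)\}^2,
\]
and the right side can be made arbitrarily small. By \eqref{eq:bessel} and its Gaussian analogue $|E\{YR(Y)\}|^2\le ER(Y)^2$, it suffices to prove that $\sum_i\{E_*\epsilon_ih(Y_n)\}^2\to|E\{Yh(Y)\}|^2$.

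We have
\[
E_*\epsilon_ih(Y_n)=\rho\bar\rho\,\big[E_*\{h(Y_n)\mid i\in\mathcal D_1\}-E_*\{h(Y_n)\mid i\in\mathcal D_2\}\big].
\]
Draw a split conditional on $i\in\mathcal D_2$, and exchange $i$ with a uniform element $J$ of $\mathcal D_1$. The result is uniform conditional on $i\in\mathcal D_1$, and $Y_n$ changes by $(\xi_i-\xi_J)/(\rho\bar\rho\sqrt n)$. Taylor's formula gives, uniformly in $i$,
\[
E_*\epsilon_ih(Y_n)=n^{-1/2}E_*\{\nabla h(Y_n)^T(\xi_i-n_1^{-1/2}\Xi_1)\mid i\in\mathcal D_2\}+O(n^{-1}).
\]
The term containing $\Xi_1$ is $O(n^{-1})$, because $E_*|\Xi_1|$ is bounded and the conditioning event has probability $1-q$. The same exchange shows that the conditioning changes $E_*\nabla h(Y_n)$ by $O(n^{-1/2})$. Therefore
\[
E_*\epsilon_ih(Y_n)=n^{-1/2}\xi_i^TE_*\nabla h(Y_n)+O(n^{-1}).
\]
The sum of squares tends to $|E\nabla h(Y)|^2$, which equals $|E\{Yh(Y)\}|^2$ by integration by parts.
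\end{proof}

\begin{lemma}\label{lem:hermite}
Let $f=\sum_{k\ge0}f_k$ be the Hermite expansion, grouped by degree, of a function in the Gaussian Sobolev space. Then
\begin{equation}\label{eq:herm}
F_f=\sum_{k\ge1}k\rho^{k-1}f_k,\qquad D_f=\sum_{k\ge1}\rho^{k-1}\Big(1-\frac{k-1}\nu\Big)\nabla f_k .
\end{equation}
There is a constant $C_q$, independent of the dimension, such that
\begin{equation}\label{eq:cont}
\|F_f\|_2^2+\|\nabla F_f\|_2^2+\|D_f\|_2^2\le C_q\Var f(G).
\end{equation}
If $f$ is a polynomial on $\R$ and $r(g)=Ef'(\rho g+\bar\rho Y)$, then
\begin{equation}\label{eq:oned}
F_f=gr-r',\qquad D_f=\nu^{-1}(r''-gr'+\nu r).
\end{equation}
Every polynomial $r$ arises in this way, from $f'(g)=E\,r\{(g+\mathrm i\bar\rho Y)/\rho\}$, where $\mathrm i^2=-1$.
\end{lemma}

\begin{proof}
Take $f=e_t$, where $e_t(g)=\exp(t^Tg-|t|^2/2)$. Then $e_t(\rho g+\bar\rho y)=e_{\rho t}(g)e_{\bar\rho t}(y)$, and the last factor shifts the mean of $Y$ to $\bar\rho t$. Hence
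\[
F_f=(t^Tg-\rho|t|^2)e_{\rho t}=\partial_\rho e_{\rho t},\qquad D_f=t\,\{e_{\rho t}-\nu^{-1}\rho\,\partial_\rho e_{\rho t}\}.
\]
The part of $e_t$ of degree $k$ in $t$ is its Hermite component $f_k$, and $\nabla f_k=tf_{k-1}$. Comparing powers of $t$ proves \eqref{eq:herm} for polynomials.

The vectors $\rho G+\bar\rho Y$ and $\bar\rho G-\rho Y$ are independent, so $EH_f(G,Y)^2=\|\nabla f\|_2^2/(1-q)$. Both transforms are therefore continuous from the Sobolev space to $L^2$, and \eqref{eq:herm} extends by density. The $\nabla f_k$ are orthogonal, with $\|\nabla f_k\|_2^2=k\|f_k\|_2^2$. Since $\sup_kk^3q^{k-1}<\infty$, this gives \eqref{eq:cont}.

In one dimension $r=\sum_k\rho^{k-1}f_k'$. Formula \eqref{eq:oned} follows from the equation $gh'-h''=kh$ for a Hermite polynomial $h$ of degree $k$. The inversion formula holds because $E(Y'+\mathrm iY)^k=0$ for $k\ge1$ when $Y'$ is an independent copy of $Y$.
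\end{proof}

We can now prove Theorem \ref{thm:limit}. Suppose first that all splits are used. Then $\sqrt n(\bhat-\beta_1^0)=E_*T$, and $n$ times the first term of \eqref{eq:var} equals
\[
\frac{n-1}{n\nu}\sum_{i=1}^n(E_*\epsilon_iT)^2 .
\]
Lemma \ref{lem:split} and exchangeability give $E_*(T-T^\circ)^2=o_p(1)$ and $E_*T^2=O_p(1)$. By \eqref{eq:bessel} we may replace $T$ with $T^\circ$ in both expressions. Also $n$ times the second term of \eqref{eq:var} is $O_p(n/B)=o_p(1)$.

The functions $F_\phi$ and $D_\phi$ are smooth, as the change of variable $g'=\rho g+\bar\rho y$ in \eqref{eq:FD} shows. By a subsequence argument, the convergence in Lemma \ref{lem:avg}, with $G_n$ in place of $g$, is uniform over arrays with bounded $G_n$ whose second moment matrix tends to $\Id$ at any prescribed rate. The law of large numbers and tightness of $G_n$ thus give
\[
\big(\sqrt n(\bhat-\beta^0_1),\ n\Vhat\big)=\big(F_\phi(G_n),\ |D_\phi(G_n)|^2\big)+o_p(1),
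\]
and $G_n\to N(0,\Id)$.

Now suppose the splits are random. Given the data, the sample mean of $T$ and its sample covariance with each $v_i$ have mean squared errors at most $4E_*T^2/B$. The $n$ squared covariance errors sum to $O_p(n/B)$, and the scaled correction term is again $O_p(n/B)$. The limit is unchanged.

It remains to identify its form. The vector $\gamma_O$ is supported on $O\subseteq\cI$, where \eqref{eq:theta} has no constraint. Hence $\theta(g+tw_O)=\theta(g)+t\gamma_O$, and so $\phi(g+tw_O)=\phi(g)+t\sigma^2$. It follows that
\[
\phi(g)=w_O^Tg+\sigma\psi(g^\perp)
\]
for a Lipschitz function $\psi$ of the component $g^\perp$ orthogonal to $w_O$. By \eqref{eq:herm}, $F_\phi=w_O^Tg+\sigma F_\psi$ and $D_\phi=w_O+\sigma D_\psi$, with $D_\psi$ orthogonal to $w_O$. Set
\[
Z=w_O^TG/\sigma,\qquad U=F_\psi(G^\perp),\qquad V=|D_\psi(G^\perp)|^2 .
\]
Lemma \ref{lem:hermite} gives $EU=0$ and $EU^2<\infty$. Finally, if $\cE$ is empty then $\phi(g)=w_\cI^Tg$, so $F_\phi=\phi$ and $D_\phi=w_\cI$. The studentized limit is then standard normal. \qed

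\section{Proof of Theorem 2: Construction of the designs}\label{app:2}

Lemma \ref{lem:ext} shows that an extension makes the lasso solve a nonnegative least squares problem of our choice. Lemma \ref{lem:table} chooses a problem whose solution concentrates near a grid point determined by one Gaussian coordinate. The numbers $a_k$ then act as a table of values of an arbitrary function. Representing piecewise affine functions through solutions of convex programs is a known idea in control theory \citep{HGL}, and lifting a grid to a parabola is standard in computational geometry. An extra difficulty here is that the program has no constant term and all its inputs are random. We obtain the constant from the law of large numbers.

\begin{lemma}\label{lem:ext}
The extension \eqref{eq:ext} satisfies Assumption A and has the same $\sigma$ as its base model. Its pair $(U,V)$ has the law of $(F_\psi(G),|D_\psi(G)|^2)$, where $G$ is standard normal in $\R^d$ and
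\begin{equation}\label{eq:psi}
\psi(g)=\sum_{k=1}^Ka_kb_k(g),\qquad b(g)=\argmin_{b\ge0}\Big|g-\sum_{k=1}^Kb_ku_k\Big| .
\end{equation}
If $\Gamma$ is the Gram matrix of the $u_k$, its condition number is at most
\[
CK^2\big\{1+\max_k(|a_k|+|u_k|)^2/\lambda_{\min}(\Gamma)\big\},
\]
where $C$ depends only on the base model.
\end{lemma}

\begin{proof}
Let $\cH_0$ be the span of the base covariates and the intercept, and let $\cH_1$ be the span of the coordinates of $\omega$. Under the inner product $\langle X,X'\rangle=E\{A''(x^T\beta^0)XX'\}$ these spaces are orthogonal. The coordinates of $\Sigma_{00}^{-1/2}\omega$ form an orthonormal basis of $\cH_1$. The extended information matrix is the Gram matrix of all the covariates. It is positive definite because the $u_k$ are linearly independent.

Let $\delta$ solve \eqref{eq:delta} for the base model. The linear functional $X\mapsto-\langle X,x^T\delta\rangle$ takes the value $\tau_j$ at the base covariate $x_j$. It is therefore $1$ at $\bar x$ and $0$ at $x_1-\tau_1\bar x$, and it vanishes on $\cH_1$. Its value at each new covariate is thus $1$. Hence $\delta$, filled with zeros, satisfies the optimality conditions for the extension. The set $\cI$ is unchanged, and every new covariate is tied with positive sign. The oracle model is unchanged too.

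The map $\Sigma^{1/2}\theta\mapsto\sum_j\theta_jx_j$ is an isometry into $\cH_0\oplus\cH_1$. We may therefore compute \eqref{eq:theta} by projecting a standard Gaussian element of that space, since unused directions do not affect $F$ or $|D|$. Let $G$ be its component in $\cH_1$. The coefficient of $x_1$ in its $\cH_0$ component is $\sigma Z$, where $Z$ is standard normal and independent of $G$.

The base coefficients are unconstrained, so the $\cH_0$ component is fitted exactly. Minimizing the remaining error gives $t_k\theta_{m_0+k}=b_k(G)$. Matching the coefficient of $x_1$ gives $\theta_1-\sigma\sum_ka_kb_k(G)=\sigma Z$. Thus $\phi=\sigma\{Z+\psi(G)\}$, as required.

The largest eigenvalue is at most the trace, which is at most $CK$. Since $\Var(\bar x)<1$, the unit variance requirement gives $t_k^{-1}\le C(|a_k|+|u_k|)$. Suppose that $\sum_j\theta_jx_j$ has norm at most one, and let $\theta'$ collect its new coefficients. Its $\cH_1$ component gives
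\[
|\theta'|^2\le\max_kt_k^{-2}/\lambda_{\min}(\Gamma).
\]
By the triangle inequality, its base coefficients have norm at most $C(1+\sqrt K|\theta'|)$. These two estimates bound the reciprocal of the smallest eigenvalue and prove the last claim.
\end{proof}

For $f:\R\to\R$, let $\|f\|_{BL}$ be the sum of its supremum norm and its Lipschitz constant.

\begin{lemma}\label{lem:table}
For every bounded Lipschitz $f$ and every integer $L\ge2$, there are $a_k$ and $u_k$ for which the function \eqref{eq:psi} satisfies
\[
\big[E\{\psi(G)-f(G_1)\}^2\big]^{1/2}\le C\|f\|_{BL}/L,
\]
where $C$ is an absolute constant. If $\|f\|_\infty\le L$, the corresponding extension has condition number at most $C'L^{146}$, where $C'$ depends only on the base model.
\end{lemma}

\begin{proof}
Put $N=L^{34}$, $M=L^5$, $\eta=L^{-3}$, $c=(2\pi)^{-1/2}$ and $\alpha_j=j/L$. Use the indices $k=(i,j)$ with $1\le i\le N$ and $|j|\le L^2$, so that $K=N(2L^2+1)$. With $\mathbf e$ denoting coordinate vectors, define
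\[
u_{ij}=\Big(\alpha_j,\ M+\frac{\alpha_j^2}{2M},\ cN\mathbf e_i,\ \eta\,\mathbf e_{ij}\Big)\in\R\times\R\times\R^N\times\R^K,\qquad a_{ij}=f(2\alpha_j).
\]
Then $K\le3L^{36}$, $|u_{ij}|\le CL^{34}$ and $\lambda_{\min}(\Gamma)\ge L^{-6}$. Lemma \ref{lem:ext} gives the bound on the condition number.

Write $G=(G_1,G_2,G',G'')$ and $\zeta=G_1/2$. For $b\ge0$ put
\[
\mu=\sum b_{ij},\qquad \mu_1=\sum b_{ij}\alpha_j,\qquad \mu_2=\sum b_{ij}\alpha_j^2,\qquad \Lambda=\sum b_{ij}(\alpha_j-\zeta)^2 .
\]
The squared distance in \eqref{eq:psi} is $Q_1+Q_2+Q_3$, where
\[
Q_1=(2\zeta-\mu_1)^2+\Big(M\mu+\frac{\mu_2}{2M}-G_2\Big)^2,
\]
\[
Q_2=\sum_i\Big(G_i'-cN\sum_jb_{ij}\Big)^2,\qquad Q_3=\sum_{i,j}(G''_{ij}-\eta b_{ij})^2 .
\]
We show that the minimizer $b$ has $\mu$ close to one and $\Lambda$ close to zero.

Let $\alpha_{j^\circ}$ be a grid point nearest to $\zeta$, and compare $b$ with
\[
b^\circ_{ij}=\frac{(G'_i)_+}{cN}\,\mathbf 1\{j=j^\circ\}.
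\]
Its total mass $\mu^\circ$ has mean one and variance $(\pi-1)/N$. Let $\Omega$ be the event that $|G_1|$, $|G_2|$ and $\max|G''_{ij}|$ are at most $L$ and that $|\mu^\circ-1|\le L^{-4}$. Gaussian tail bounds and Chebyshev's inequality give $P(\Omega^c)\le CL^{-26}$.

Work on $\Omega$. For $s\ge0$ and real $t$, we have $(t-s)^2-(t-t_+)^2\ge(s-t_+)^2$. Together with the Cauchy--Schwarz inequality, this gives the first of the two bounds
\begin{equation}\label{eq:Q23}
Q_2(b)-Q_2(b^\circ)\ge c^2N(\mu-\mu^\circ)^2,\qquad Q_3(b)-Q_3(b^\circ)\ge-CL^{-2}(1+\mu).
\end{equation}
The second follows by expanding the squares. Since $Q_1(b)\ge0$ and $Q_1(b^\circ)\le CM^2$, optimality of $b$ gives
\[
c^2N(\mu-\mu^\circ)^2\le CM^2+CL^{-2}(1+\mu).
\]
Hence $|\mu-\mu^\circ|\le CL^{-12}$, and so $|\mu-1|\le CL^{-4}$ and $\mu_2\le CL^2$. For both $b$ and $b^\circ$ we then have
\begin{align*}
\Big(M\mu+\frac{\mu_2}{2M}-G_2\Big)^2&=(M\mu-G_2)^2+\Big(\mu-\frac{G_2}M\Big)\mu_2+\frac{\mu_2^2}{4M^2}\\
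&=(M\mu^\circ-G_2)^2+\mu_2+O(L^{-2}).
\end{align*}
The identity $(2\zeta-\mu_1)^2+\mu_2=(\zeta-\mu_1)^2+\Lambda+(3-\mu)\zeta^2$ now yields
\[
Q_1=(\zeta-\mu_1)^2+\Lambda+\{2\zeta^2+(M\mu^\circ-G_2)^2\}+O(L^{-2}).
\]
The term in braces is the same for $b$ and $b^\circ$. At $b^\circ$ the first two terms are $O(L^{-2})$. Optimality and \eqref{eq:Q23} give $Q_1(b)\le Q_1(b^\circ)+CL^{-2}$, so $\Lambda\le CL^{-2}$ at the minimizer. Thus, on $\Omega$,
\[
|\psi(G)-f(G_1)|\le\|f\|_{BL}\big(2\sqrt{\mu\Lambda}+|\mu-1|\big)\le C\|f\|_{BL}/L .
\]

Off $\Omega$ the error is at most $\|f\|_\infty(1+\mu)$. Projection onto a cone does not increase the norm, so $c^2N\mu^2\le|\sum b_{ij}u_{ij}|^2\le|G|^2$. The dimension of $G$ is at most $CNL^2$, and therefore $E\mu^4\le CL^4$. By the Cauchy--Schwarz inequality, $E\{(1+\mu)^2\mathbf 1_{\Omega^c}\}\le CL^{-11}$, which completes the proof.
\end{proof}

We can now prove Theorem \ref{thm:dense}. Let $f$ be a polynomial on $\R$. It is an $L^2$ limit of bounded Lipschitz functions. By Lemma \ref{lem:table}, there are extensions with $\psi(G)-f(G_1)$ arbitrarily small in $L^2$. The transforms are linear and the constant in \eqref{eq:cont} does not depend on the dimension. Along these extensions, therefore,
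\begin{equation}\label{eq:approx}
F_\psi(G)-F_f(G_1)\to0,\qquad |D_\psi(G)|-|D_f(G_1)|\to0\qquad\text{in }L^2 .
\end{equation}
By Lemma \ref{lem:ext}, it remains only to choose $f$.

For part (i), we may assume that $(U^*,V^*)$ takes finitely many values, since such laws are weakly dense. Realize it as a step function of $G_1$. Given $\varepsilon>0$, fix a compact interval of Gaussian measure greater than $1-\varepsilon/2$. Inside it choose finitely many disjoint closed intervals, of total measure greater than $1-\varepsilon$, on each of which the step function is constant. They may be taken as short as we please.

Suppose the $l$th interval has center $g_l$ and carries the value $(U_l,V_l)$. On that interval define
\[
r(g)=-U_l(g-g_l)+\tfrac12\big(\nu\sqrt{V_l}-g_lU_l\big)(g-g_l)^2 .
\]
At $g_l$, the two expressions in \eqref{eq:oned} equal $U_l$ and $\sqrt{V_l}$. The coefficients of these quadratics are bounded independently of the lengths of the intervals. For short enough intervals, the two expressions are therefore within $\varepsilon/2$ of $U_l$ and $\sqrt{V_l}$ throughout.

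Extend $r$ across the gaps to a $C^2$ function on the compact interval. By the Weierstrass theorem, approximate it by a polynomial in the $C^2$ norm. Lemma \ref{lem:hermite} then supplies a polynomial $f$ with
\[
P\big\{|F_f(G_1)-U^*|\le\varepsilon,\ |D_f(G_1)-\sqrt{V^*}|\le\varepsilon\big\}>1-\varepsilon .
\]
With \eqref{eq:approx}, this proves the first statement of (i).

By Theorem \ref{thm:limit}, every limit law has the form stated in (i). The family of laws of that form is weakly closed, because tightness of a sequence $(Z+U_k,1+V_k)$ implies tightness of $(U_k,V_k)$. This identifies the closure.

For part (ii), write $U^*=h(G_1)$ by the quantile transform. Its Hermite expansion $h=\sum_{k\ge1}h_k$ has no constant term. For $f=\sum_{k=1}^Jh_k/(k\rho^{k-1})$, formula \eqref{eq:herm} gives $F_f=\sum_{k=1}^Jh_k$, which tends to $h$ in $L^2$. Now apply \eqref{eq:approx}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
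For (i), take $V^*=0$ and let $U^*$ be a large constant. The open set $\{(t,v):t>z\sqrt v,\ |v-1|<\varepsilon\}$ then has probability greater than $1-\varepsilon$ under $(Z+U^*,1)$. Apply the portmanteau theorem, first with Theorem \ref{thm:dense} and then with Theorem \ref{thm:limit}.

For (ii), the variable $Z+U$ is centered and has a continuous distribution. Chebyshev's inequality gives a limiting coverage of at least $1-z^{-2}$. Conversely, fix $0<t<z^{-2}$. Let $U^*$ take each of the values $\pm a$ with probability $t/2$, and be zero otherwise. As $a\to\infty$,
\[
P\big(|Z+U^*|\le z\sqrt{1+ta^2}\big)\to1-t .
\]
Apply Theorem \ref{thm:dense}(ii) and let $t\uparrow z^{-2}$.
\end{proof}

\section{Proof of Theorem 3: Dependence on the condition number}\label{app:3}

By Theorem \ref{thm:limit}, the limiting coverage is $P(|Z+U|\le z\sqrt{1+V})$. The boundary has probability zero because $Z$ is independent of $(U,V)$.

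For part (i), let $X=F_\phi/\sigma$. We have $|\nabla\phi|^2\le1/\lambda_{\min}(\Sigma)$ and $\sigma^2\ge1/\lambda_{\max}(\Sigma)$. The Gaussian Poincar\'e inequality and \eqref{eq:cont} give
\[
\|X\|_2^2+\|\nabla X\|_2^2\le C_q\kappa .
\]
Let $P_-$, $P_0$ and $P_+$ be the probabilities that $X(G)$ lies below, inside and above $[-z,z]$. The coverage is at least $P_0$. Since $X(G)$ is centered, Cantelli's inequality gives
\[
P_0+P_\pm\ge t:=z^2/(z^2+C_q\kappa).
\]
If $P_0\ge t/2$ we are done. Otherwise both $P_+$ and $P_-$ are at least $t/2$, and one of them is at least $1/4$.

For locally Lipschitz $h$, the inequality of \citet{Pisier} states that
\[
E|h(G)-h(Y)|\le\sqrt{\pi/2}\,E|\nabla h(G)| .
\]
Apply it to $X$ clipped to $[-z,z]$, and use the Cauchy--Schwarz inequality on the right. This gives
\[
zt/2\le4zP_+P_-\le\sqrt{\pi/2}\,(C_q\kappa P_0)^{1/2}.
\]
Hence $P_0\ge c\kappa^{-3}$.

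For part (ii), we choose $r$ so that $D_f$ in \eqref{eq:oned} nearly vanishes. Constants $C$ may depend on $q$ and $z$, while $C_1,\ldots,C_4$ depend only on $q$. Define
\[
c_0=1,\qquad c_{j+1}=\frac{2j-\nu}{(2j+1)(2j+2)}\,c_j,\qquad r_J(g)=\sum_{j=0}^Jc_jg^{2j}.
\]
Since $|2j-\nu|\le2j+1$ for all but finitely many $j$, we have $|c_j|\le C/(2^jj!)$. The full series $r_\infty$ is entire and solves $r''-gr'+\nu r=0$, while
\[
r_J''-gr_J'+\nu r_J=(\nu-2J)c_Jg^{2J}.
\]

Let $F_\infty=gr_\infty-r_\infty'$. It is odd, and $F_\infty'=(1+\nu)r_\infty$. The $c_j$ eventually vanish or have constant sign, so $|F_\infty(g)|\to\infty$ as $|g|\to\infty$. A double zero of $F_\infty$ would be a common zero of $r_\infty$ and $r_\infty'$, which uniqueness for the differential equation rules out. Thus $F_\infty$ has finitely many zeros, all simple, and
\begin{equation}\label{eq:anti}
P\{|F_\infty(G_1)|\le t\}\le Ct\qquad\text{for all }t>0 .
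\end{equation}

Let $f$ be the polynomial with $f(0)=0$ that Lemma \ref{lem:hermite} associates with $r=e^{J/2}r_J$. For $j\ge J$,
\[
|c_j|(J/4)^j\le C\{eJ/(8j)\}^j\le Ce^{-j}.
\]
On $\{g^2\le J/4\}$, both $D_f$ and $F_f-e^{J/2}F_\infty$ are therefore $O(Je^{-J/2})$. For large $J$,
\begin{equation}\label{eq:near}
|D_f(G_1)|\le1,\qquad |F_f(G_1)-e^{J/2}F_\infty(G_1)|\le1
\end{equation}
with probability at least $1-2e^{-J/8}$.

We next bound the cost of realizing $f$. The inversion formula in Lemma \ref{lem:hermite} gives, for large $J$,
\[
|f'(g)|\le Ce^{J/2}q^{-J}\sum_{j=0}^J\frac{E(g^2+Y^2)^j}{2^jj!}\le Ce^{J/2}(4/q)^J\,Ee^{(g^2+Y^2)/8}\le e^{C_1J+g^2/8}.
\]
Let $\widetilde f$ be $f$ with its argument clipped to $[-C_2\sqrt J,C_2\sqrt J]$. If $C_2$ is large enough, then
\[
\|f-\widetilde f\|_2^2\le e^{2C_1J}E\big(G_1^2e^{G_1^2/4}\mathbf 1\{G_1^2>C_2^2J\}\big)\le Ce^{-2J},\qquad \|\widetilde f\|_{BL}\le e^{C_3J}.
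\]
Apply Lemma \ref{lem:table} to $\widetilde f$ with $L=\lceil e^{(C_3+1)J}\rceil$. For large $J$ the extension has condition number at most $e^{C_4J}$, and $\psi(G)$ is within $Ce^{-J}$ of $f(G_1)$ in $L^2$. By \eqref{eq:cont} and Markov's inequality,
\[
|U-F_f(G_1)|\le1,\qquad \sqrt V\le|D_f(G_1)|+1
\]
except on an event of probability $Ce^{-2J}$.

Combining this with \eqref{eq:near} and \eqref{eq:anti}, the limiting coverage is at most
\[
P\big\{e^{J/2}|F_\infty(G_1)|\le|Z|+2+z\sqrt5\big\}+Ce^{-J/8}\le Ce^{-J/8}.
\]
Given a large $\kappa$, take $J=\lfloor(\log\kappa)/C_4\rfloor$. This proves (ii) with $\gamma=1/(9C_4)$. \qed

\end{document}
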